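# Interference Coordination with Entangled Transmitters: Capacity Results for Deterministic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ transmitters that use orthogonal classical links, share entanglement, and must create interference of a prescribed type at an observer. For deterministic links, any observer channel, and a one-way coordination link of any rate, we determine the communication-interference capacity region. The formula is single-letter, with an auxiliary quantum state of unrestricted dimension. We then evaluate it for many users with noiseless links and no coordination link. If the observer receives the sum of symbols from a symmetric integer constellation, the capacity per user has an explicit limit. For an odd number of BPSK users whose sum must be $\pm1$, the limit is $1-h(1/4)\approx0.189$ bit for *each* user, whereas unentangled users share a single bit. If at most a fixed number $L$ of on-off users may be active at a time, the sum capacity is $(\xi_L^2/4+o(1))\log K$, where $\xi_L$ is the largest zero of the Hermite polynomial $He_{L+1}$. Without entanglement it is $L$ bits.

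## I. Introduction

Transmitters that do not disturb each other may still disturb a third party, and any limit on this disturbance has to be shared among them. Blasco-Serrano, Thobaben and Skoglund [1] expressed such a limit by prescribing the type of the signal seen by an observer. Their model combines the received-signal constraints of [2] with the empirical coordination of [3]. They solved the case of one user and gave an inner bound for two users connected by a rate-limited link. The underlying question is how much of the benefit of joint signaling survives when the messages are held at separate places.

With classical resources, this benefit has to be bought with communication between the transmitters (Lemma 7). We show that entanglement distributed in advance supplies an unbounded amount of it without any communication, and we determine how much. Messages, channels and receivers all remain classical. For deterministic links we obtain the whole capacity region (Theorem 5). For many users with noiseless links, we obtain sharp asymptotics under additive interference (Theorem 8) and under the collision constraint that serves as the example in [1] (Theorem 11). The converses cover entangled states of every finite dimension.

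Capacity gains from entangled transmitters were first found on channels built from nonlocal games [4], [5]. Inner and outer bounds for general multiple-access and interference channels appear in [6], [7], with a regularized formula in [6]. Yao and Jafar [8] obtained unbounded gains when the transmitters observe channel states, and report that the earlier gains for multiple-access channels without state were below 6%. They also treated the stronger resource of non-signaling assistance [9]. Our networks have no state and contain no game. We know of no earlier single-letter capacity region with entangled transmitters for a comparably general class on which entanglement helps.

Several of our tools have antecedents. The code follows the random-binning method of [10]. Its simultaneous use of Uhlmann's theorem by separate parties occurs in work on parallel repetition [11], and its penalty term appears in the leakage studied in [12]. Lemma 10 is a version of the de Finetti arguments of [13], [14], and we apply it through a quantum phase reference [15]. The last step of Lemma 14 is a weighted form of the eigenvalue estimate for Hamming balls (see [16]).

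After fixing notation, we derive the capacity region in Section II. Sections III and IV treat additive interference and collisions, and Section V concludes.

### A. Preliminaries

Alphabets are finite and Hilbert spaces are finite-dimensional. Logarithms are binary unless stated otherwise, $h$ is the binary entropy, and $[a]^+=\max(a,0)$. The type of $\boldsymbol z^n$ is $T_{\boldsymbol z^n}$. We write $H(\rho)=-\operatorname{tr}\rho\log\rho$ for any positive semidefinite $\rho$, normalized or not. Chain rules, strong subadditivity and Pinsker's inequality for quantum entropies are used freely [17].

**Definition 1 (Configuration).** A configuration is a unit vector $\psi\in A_1\otimes\cdots\otimes A_K$ together with a projective measurement $\{\Pi^k_x\}_{x\in\mathcal X_k}$ on each $A_k$. The outcomes are $X_1,\dots,X_K$. We denote the marginal state of $A_k$ by $\rho_k$ and the collection of the other $K-1$ systems by $B_k$. Entropies involving $B_k$ refer to the state in which only $A_k$ has been measured.

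**Definition 2 (Coherence [18]).** For a projective measurement $\{\Pi_x\}_{x\in\mathcal X}$, let $\Delta\rho=\sum_x\Pi_x\rho\Pi_x$ and $\operatorname{coh}(\rho)=H(\Delta\rho)-H(\rho)$.

The two marginals of a bipartite vector have the same nonzero spectrum. Applying this to $\psi$ and to each $\Pi_x^k\psi$ gives
$$H(X_k|B_k)=\operatorname{coh}(\rho_k).\tag{1}$$
Coherence is convex, because it equals the relative entropy $D(\rho\|\Delta\rho)$. It is also minus a conditional entropy of the image of $\rho$ under the isometry $\sum_x|x\rangle\otimes\Pi_x$. The continuity bound [19, Lemma 2] therefore yields
$$|\operatorname{coh}(\rho)-\operatorname{coh}(\rho')|\le\omega\big(\tfrac12\|\rho-\rho'\|_1\big),\tag{2}$$
where $\omega(\epsilon)=2\epsilon\log|\mathcal X|+(1+\epsilon)h\big(\frac{\epsilon}{1+\epsilon}\big)$. This function is concave, increasing and independent of the dimension.

We need two more known facts.

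*Privacy amplification* [20]. Take $n$ independent copies of a classical variable $V$ and a quantum system $B$. Apply to $\boldsymbol V^n$ a uniformly random map into $\{0,1\}^\ell$, where $\limsup\ell/n<H(V|B)$. Let $\sigma_j$ be the unnormalized state of $B^n$ on the event that the value is $j$, and let $\sigma=\sum_j\sigma_j$. Then $\sum_j\|\sigma_j-2^{-\ell}\sigma\|_1\to0$ in expectation over the map.

*Uhlmann's theorem* [17], combined with the Powers–Størmer inequality. If vectors $\alpha,\alpha'\in A\otimes B$, not necessarily normalized, have marginals $\sigma,\sigma'$ on $B$, then some unitary $U$ on $A$ satisfies $\|U\alpha-\alpha'\|^2\le\|\sigma-\sigma'\|_1$.

## II. Entangled Users

There are $K\ge2$ users and a memoryless channel
$$P_{Z|X_1,\dots,X_K}\prod_{k=1}^KP_{Y_k|X_k}.$$
Decoder $k$ sees $Y_k$ and the observer sees $Z$. Encoder 1 may send one classical message of rate $R_c$ to all other encoders. For $K=2$ this is the network of [1].

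**Definition 3 (Code).** A code of length $n$ has the following parts:

- message sets $\mathcal M_k=\{0,1\}^{\lceil nR_k\rceil}$ and $\mathcal M_c=\{0,1\}^{\lfloor nR_c\rfloor}$;
- a unit vector in $A_1\otimes\cdots\otimes A_K$, where Encoder $k$ holds $A_k$;
- for each $m_1$, a general measurement on $A_1$ with outcome $(\boldsymbol x_1^n,m_c)$;
- for each $k\ge2$ and $(m_k,m_c)$, a general measurement on $A_k$ with outcome $\boldsymbol x_k^n$;
- decoding functions $\hat m_k:\mathcal Y_k^n\to\mathcal M_k$.

The messages are independent and uniform. Mixed states and shared randomness add nothing, since Encoder 1 can hold a purification.

**Definition 4 (Achievability).** A tuple $(R_1,\dots,R_K,R_c,G_Z)$ is achievable if some sequence of codes has vanishing error probability and $\|T_{\boldsymbol Z^n}-G_Z\|_{\rm TV}\to0$ in probability. The capacity region $\mathcal C$ is the closure of the set of these tuples.

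Time sharing shows that $\mathcal C$ is convex. Put $r_1=R_c$ and $r_k=0$ for $k\ge2$. Let $\mathcal R_{\rm in}$ consist of the tuples with nonnegative rates such that
$$R_k\le\Big[I(V_k;Y_k)-[I(V_k;B_k)-r_k]^+\Big]^+\quad\text{for all }k,\tag{3}$$
for some configuration with $P_Z=G_Z$ and some functions $V_k$ of $X_k$. Define $\mathcal R_{\rm out}$ likewise, with the conditions
$$R_k\le I(X_k;Y_k)-[I(Y_k;B_k)-r_k]^+\quad\text{for all }k.\tag{4}$$

**Theorem 5.** *For all links, $\operatorname{cl}\mathcal R_{\rm in}\subseteq\mathcal C\subseteq\operatorname{cl}\mathcal R_{\rm out}$. If each $Y_k$ is a function of $X_k$, the bounds coincide. In that case $\mathcal C$ is the closure of the set of tuples such that*
$$R_1\le\min\{H(Y_1),\,H(Y_1|B_1)+R_c\},\qquad R_k\le H(Y_k|B_k)\quad(k\ge2)$$
*for some configuration with $P_Z=G_Z$.*

Two comments are in order. First, a configuration that only distributes a classical variable $U$ has $I(X_k;B_k)=I(X_k;U)$. With $K=2$, $V_k=X_k$ and $R_c>I(U;X_1)$, condition (3) is then the inner bound of [1]. In general, the quantum systems of the other users take the place of $U$.

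Second, we give no bound on the dimension of the configuration, so the theorem is not by itself an algorithm. Sections III and IV carry out the optimization over all dimensions in two cases.

*Proof of Theorem 5.* For deterministic links, the choice $V_k=Y_k$ turns (3) into (4). It thus suffices to prove the two inclusions.

Fix a configuration and rates such that (3) is strict whenever $R_k>0$. For these users choose $\tilde R_k>H(V_k|Y_k)$ with
$$R_k+\tilde R_k<\min\{H(V_k),\,H(V_k|B_k)+r_k\}.$$
Users of rate zero are given empty labels below and have nothing to decode.

#### Codebook generation

Assign to each $\boldsymbol v_k^n$ an independent uniform label of $\lceil nR_k\rceil+\lceil n\tilde R_k\rceil$ bits. We split a label $J_k$ in two ways. The first is $J_k=(M_k,F_k)$, according to these two lengths. The second is $J_k=(J_k',J_k'')$, with lengths $\ell_k',\ell_k''$ in the proportion $H(V_k|B_k):r_k$, up to rounding. Each of these two parts is either empty or has limiting rate strictly below $H(V_k|B_k)$ and $r_k$, respectively. In particular, $J_k''$ is empty for $k\ge2$.

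Let $\Psi=\psi^{\otimes n}$. In *experiment (a)*, all users measure $\Psi$ letter by letter, transmit the outcomes, and compute their labels. By privacy amplification and the Slepian–Wolf theorem, we can fix the labelings so that, in this experiment:

1. $\boldsymbol V_k^n$, and hence $M_k$, can be recovered from $(F_k,\boldsymbol Y_k^n)$ with vanishing error probability whenever $R_k>0$;
2. $J_1$ is asymptotically uniform in total variation;
3. $\epsilon_k=\sum_j\|\sigma^k_j-2^{-\ell_k'}\sigma^k\|_1\to0$, where $\sigma_j^k$ is the unnormalized state of $B_k^n$ on the event $J_k'=j$ and $\sigma^k=\sum_j\sigma_j^k$.

Let $Q_j^k$ be the projection on $A_k^n$ for the event $J_k'=j$. Uhlmann's theorem gives unitaries $U_j^k$ on $A_k^n$ with
$$\sum_j\big\|Q_j^k\Psi-2^{-\ell_k'/2}U_j^k\Psi\big\|^2\le\epsilon_k.\tag{5}$$

#### Encoding

The encoders share $N=|\mathcal M_c|$ copies of $\Psi$. For now, let the $F_k$ be independent and uniform, with $F_k$ known at both ends of link $k$. Encoder $k$ forms $J_k=(M_k,F_k)$ from its message.

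Encoder 1 applies $U^1_{J_1'}$ to each copy and measures it. It selects the first copy whose outcome has a label with second part $J_1''$, or the first copy if there is none. It transmits that outcome and announces the index of the copy. Each Encoder $k\ge2$ applies $U^k_{J_k'}$ to the announced copy, measures it, and transmits the outcome.

#### Decoding

Decoder $k$ uses the rule in property 1.

#### Analysis of the error probability

In *experiment (b)*, the $J_k'$ are drawn independently and uniformly. The users apply $U^k_{J_k'}$ to a single copy of $\Psi$ and measure it, and $J_1''$ is computed from the outcome of user 1.

Consider the isometries
$$W_k=\sum_j|j\rangle\otimes Q_j^k,\qquad \tilde W_k=2^{-\ell_k'/2}\sum_j|j\rangle\otimes U_j^k.$$
By (5), $\|(W_k-\tilde W_k)\Psi\|\le\sqrt{\epsilon_k}$. Isometries with different indices act on different tensor factors, so replacing them one at a time gives
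$$\Big\|\bigotimes_kW_k\,\Psi-\bigotimes_k\tilde W_k\,\Psi\Big\|\le\sum_k\sqrt{\epsilon_k}\to0.$$
Experiments (a) and (b) apply the same measurement to these two vectors. Their joint laws of labels and inputs therefore differ by $o(1)$ in total variation.

In particular, $J_1$ is asymptotically uniform in (b). It is also independent of $(J_2,\dots,J_K)$, since operations on the other systems do not affect the marginal of $A_1^n$. Hence the tuple of all labels is asymptotically uniform in (b).

In the actual code this tuple is exactly uniform. Given the labels and a successful search by Encoder 1, the inputs have the same conditional law as in (b). The search fails with probability $(1-p(j_1''|j_1'))^N$, where $p$ is the law in (b). This is zero if $J_1''$ is empty. Otherwise $p(j_1''|j_1')\ge2^{-\ell_1''-1}$ for all but a vanishing fraction of labels, and $N2^{-\ell_1''}\to\infty$, so the average failure probability vanishes.

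The code is thus within $o(1)$ of experiment (a). There, with probability tending to one, all decoders succeed and the i.i.d. sequence $\boldsymbol Z^n$ has type within $n^{-1/3}$ of $G_Z$. Some fixed value of $(F_1,\dots,F_K)$ does at least as well as the average. This proves the inner bound.

#### Converse

Take a sequence of codes achieving a given tuple. Regard the drawing of $M_k$ as part of Encoder $k$'s measurement, and add local ancillas to make all measurements projective. Encoder 1 may then measure $M_c$ first. Let $\psi_c$ be the normalized vector after the outcome $M_c=c$.

For $k\ge2$, the message $M_k$ is independent of $(B_k,M_c)$. The message $M_1$ is independent of $B_1$, and $M_c$ has at most $nR_c$ bits. In both cases $H(M_k|B_kM_c)\ge n(R_k-r_k)$. Fano's inequality and strong subadditivity give, with $\delta_n\to0$,
$$n(R_k-r_k-\delta_n)\le I(M_k;\boldsymbol Y_k^n|B_kM_c)\le\sum_{i=1}^n\big[H(Y_{ki}|B_kM_c)-H(Y_{ki}|X_{ki})\big].\tag{6}$$

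Now form the configuration
$$\sum_{c,i}\sqrt{\Pr(M_c=c)/n}\;|c,i\rangle^{\otimes K}\otimes\psi_c ,$$
in which user $k$ measures $X_{ki}$, controlled by its own copy of $(c,i)$. Once user $k$ is traced out, the other copies of $(c,i)$ are classical. Hence the right side of (6) equals $n[I(X_k;Y_k)-I(Y_k;B_k)]$, evaluated in this configuration.

The point-to-point converse also gives $R_k-\delta_n\le I(X_k;Y_k)$. Finally, the configuration has $P_Z=\mathbb E\,T_{\boldsymbol Z^n}\to G_Z$. The tuple therefore lies in $\operatorname{cl}\mathcal R_{\rm out}$. ∎

In the next two sections, $Z$ is a function of the inputs. Let $\mathcal S$ be the support of $G_Z$, and call an input tuple *allowed* if it gives $Z\in\mathcal S$. Both sections use the following two lemmas, which assume this setting.

**Lemma 6.** *Let $Y_k=X_k$ for all $k$, and let $R_c=0$. For every configuration, the rates $R_k=\operatorname{coh}(\rho_k)$ and the type $P_Z$ give a point of $\mathcal C$. Conversely, for every point $(R_1,\dots,R_K,0,G_Z)\in\mathcal C$ there is a sequence of configurations with $Z\in\mathcal S$ surely, $P_Z\to G_Z$, and $\liminf\operatorname{coh}(\rho_k)\ge R_k$ for all $k$.*

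*Proof.* Except for the condition $Z\in\mathcal S$, this is Theorem 5 with (1). Since $\Pr(Z\in\mathcal S)\to1$, projecting $\psi$ on this event and normalizing moves it by $o(1)$. By (2), each coherence changes by $o(1)$. ∎

For comparison, a *classical scheme* has no entanglement but allows shared randomness and any public interactive discussion of at most $nR_c$ bits among the encoders.

**Lemma 7.** *Let $\beta$ be the logarithm of the size of the largest product set of allowed tuples. Classical schemes satisfy $\sum_kR_k\le\beta+R_c$.*

*Proof.* Let $W$ consist of the shared randomness and the transcript. Fano's inequality gives
$$n\sum_kR_k\le nR_c+\sum_{i=1}^nH(X_{1i},\dots,X_{Ki}|W)+o(n).$$
By the rectangle property of protocols, the inputs are independent given $W$. The conditional laws in the sum are therefore product distributions, and their average mass on forbidden tuples vanishes. By compactness, product distributions with vanishing forbidden mass have entropy at most $\beta+o(1)$. Markov's inequality completes the proof. ∎

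## III. Additive Interference

Let all users have the same finite constellation $\mathcal X\subset\mathbb Z^d$, with $\mathcal X=-\mathcal X$ and $|\mathcal X|\ge2$. This includes PAM and square QAM. The links are noiseless, $R_c=0$, and
$$Z=X_1+\cdots+X_K.$$
We fix a type $G_Z$ whose support $\mathcal S$ has finite size $s$, and let $K$ grow. Thus the observer tolerates no more interference when users are added.

Let $\Lambda$ be the group generated by $\mathcal X-\mathcal X$ and let $x_0\in\mathcal X$. The sum $Z$ always lies in $Kx_0+\Lambda$, so we call $K$ *admissible* if this coset contains $\mathcal S$.

For a pmf $P$ on $\mathcal X$ and a unit vector $f\in\mathbb C^{\mathcal S}$, extended by zero to $\mathbb Z^d$, define the $|\mathcal X|\times|\mathcal X|$ density matrix
$$\Gamma_{P,f}(x,x')=\sqrt{P(x)P(x')}\sum_yf(y+x)\overline{f(y+x')}.$$
Put
$$F(f)=\max_P\big[H(P)-H(\Gamma_{P,f})\big],\qquad c(G)=\max\Big\{\sum_w\pi_wF(f_w):\ \sum_w\pi_w|f_w|^2=G\Big\},$$
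where $\pi$ is a pmf. By Carathéodory's theorem, $s+1$ terms suffice, so this is a finite-dimensional problem. The convex hull of the pairs $(|f|^2,F(f))$ is compact, so $c$ is upper semicontinuous.

**Theorem 8.** *In this network:*

*i) Every rate $0\le R<c(G_Z)$ is achievable by all users simultaneously, with type $G_Z$, for all sufficiently large admissible $K$.*

*ii) For every $K$, every $(R_1,\dots,R_K,0,G_Z)\in\mathcal C$, and every set $\mathcal K$ of $m\ge1$ users,*
$$\frac1m\sum_{k\in\mathcal K}R_k\le c(G_Z)+\omega\left(s^{5/2}\sqrt{\frac{\log s}{2m}}\right).$$

*In particular, the sum capacity is $(c(G_Z)+o(1))K$ along admissible $K$.*

The theorem describes more than the sum capacity. For any $\epsilon>0$, the number of users whose rate exceeds $c(G_Z)+\epsilon$ is bounded independently of $K$. In this sense the region tends to a cube, and the users cease to compete for the observer's tolerance.

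The limit is positive exactly when two distinct points of $\mathcal S$ differ by an element of $\mathcal X-\mathcal X$. Indeed, $f=\sqrt{G_Z}$ and uniform $P$ then make $\Gamma_{P,f}$ nondiagonal, and otherwise every $\Gamma_{P,f}$ is diagonal.

Classical schemes behave very differently. Finite nonempty sets in $\mathbb Z^d$ satisfy $|\mathcal A+\mathcal B|\ge|\mathcal A|+|\mathcal B|-1$, so an allowed product set has at most $s-1$ factors that are not singletons. Hence $\beta\le(s-1)\log|\mathcal X|$. By Lemma 7, matching the entangled sum rate requires at least $(c(G_Z)-o(1))K$ bits of discussion per channel use.

**Example 9.** Let $\mathcal X=\{\pm1\}$. The proof below shows that uniform $P$ is optimal, so
$$F(f)=1-h\Big(\frac{1-b}{2}\Big),\qquad b=\Big|\sum_yf(y+1)\overline{f(y-1)}\Big|.$$
Take $K$ odd and $G_Z$ uniform on $\{\pm1\}$, which is the interference of a single user. Then $b\le1/2$, with equality for $f=\sqrt{G_Z}$. The capacity per user tends to
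$$1-h(1/4)\approx0.189\text{ bit},$$
while the classical *sum* capacity without discussion is one bit.

If the observer accepts any type on $w$ adjacent levels, the largest $b$ is $\cos(\pi/(w+1))$, half the top eigenvalue of a path. For odd $K$ and $|Z|\le3$, this gives about $0.545$ bit per user. If the links are binary symmetric channels with crossover probability $p$, (3) shows that each user loses at most $h(p)$. Linear growth thus survives a small amount of noise.

The converse rests on the fact that a small system cannot be appreciably entangled with each of many others, however large they are. Recall that a state is *separable* if it is a mixture of pure product states.

**Lemma 10.** *Consider a state on $E\otimes A_1\otimes\cdots\otimes A_m$ with $\dim E=s$, and let $\sigma_k$ be its marginal on $EA_k$. There are separable states $\tau_k$, with the same marginal on $E$, such that*
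$$\frac1m\sum_k\|\sigma_k-\tau_k\|_1\le s^{5/2}\sqrt{\frac{2\log s}{m}}.$$

*Proof.* Expand a Hermitian operator on $EA$ as $\zeta=\sum_{a=1}^{s^2}G_a\otimes\zeta_a$, where the $G_a$ form a Hermitian basis that is orthonormal for the trace inner product. Since $\|G_a\|_1\le\sqrt s$, some $a$ has $\|\zeta_a\|_1\ge s^{-5/2}\|\zeta\|_1$. Let $\mathcal N$ measure $A$ in an eigenbasis of this $\zeta_a$. Testing against $G_a\otimes\operatorname{sign}(\zeta_a)$, which has operator norm at most one, gives
$$\|\zeta\|_1\le s^{5/2}\|(\mathrm{id}\otimes\mathcal N)\zeta\|_1.\tag{7}$$

Measure $A_1,\dots,A_m$ in turn, with outcomes $W_1,\dots,W_m$, as follows. Given the earlier outcomes $w$, let $\sigma^w$ be the conditional state of $EA_k$. Use on $A_k$ the measurement that (7) provides for $\zeta=\sigma^w-\sigma^w_E\otimes\sigma^w_{A_k}$.

Set $\tau_k=\mathbb E_w[\sigma_E^w\otimes\sigma_{A_k}^w]$. Since $\mathbb E_w\sigma^w=\sigma_k$, this separable state has the required marginal. By (7), Pinsker's inequality and Jensen's inequality,
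$$\|\sigma_k-\tau_k\|_1\le s^{5/2}\sqrt{2I(E;W_k|W_1,\dots,W_{k-1})}.$$
These mutual informations add up to $I(E;W_1,\dots,W_m)\le\log s$. The Cauchy–Schwarz inequality gives the claim. ∎

*Proof of Theorem 8.* i) Fix $f$. The quantity $H(P)-H(\Gamma_{P,f})$ is the conditional entropy of $X\sim P$ given a system in the pure state $f(\cdot+X)$. It is therefore concave and continuous in $P$. Reflecting $P$ leaves it unchanged, because this only relabels and conjugates $\Gamma_{P,f}$. Hence $F(f)$ is approached by symmetric pmfs of full support. Fix such a $P$.

Let $q_K$ be the $K$-fold convolution of $P$, and let $r$ be the rank of $\Lambda$. Since $P$ has mean zero, the lattice local limit theorem [21, Sec. 22] gives a constant $\kappa>0$ such that $q_K(z)=(\kappa+o(1))K^{-r/2}$, uniformly for bounded $z\in Kx_0+\Lambda$.

For large admissible $K$, take $A_k=\mathbb C^{\mathcal X}$, measured in the standard basis. For tuples with $z=\sum_kx_k\in\mathcal S$, set
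$$\psi(x_1,\dots,x_K)=f(z)\sqrt{\frac{\prod_kP(x_k)}{q_K(z)}},$$
and set $\psi=0$ elsewhere. This is a unit vector with $P_Z=|f|^2$. Every user has the marginal
$$\rho_k(x,x')=\sqrt{P(x)P(x')}\sum_y\frac{q_{K-1}(y)\,f(y+x)\overline{f(y+x')}}{\sqrt{q_K(y+x)\,q_K(y+x')}},$$
where the sum is over the finitely many $y$ with $y+x,\,y+x'\in\mathcal S$. Thus $\rho_k\to\Gamma_{P,f}$ and $\operatorname{coh}(\rho_k)\to H(P)-H(\Gamma_{P,f})$. The code of Theorem 5, with time sharing among the $f_w$, proves i).

ii) By Lemma 6 and the upper semicontinuity of $c$, it suffices to treat a configuration with $Z\in\mathcal S$ surely. We must prove the bound with $\operatorname{coh}(\rho_k)$ and $P_Z$ in place of $R_k$ and $G_Z$.

Let $\psi_z$ be the projection of $\psi$ on the event $Z=z$. Record the interference in an additional system $E=\mathbb C^{\mathcal S}$:
$$\Phi=\sum_{z\in\mathcal S}|z\rangle\otimes\psi_z.$$
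Let $\sigma_k$ be the marginal of $\Phi$ on $EA_k$. Its marginal on $E$ has diagonal $P_Z$.

We first show that $\rho_k$ can be recovered from $\sigma_k$. For $\theta\in[0,2\pi)^d$, with normalized measure $d\theta$, put
$$\langle\theta|=\sum_{z\in\mathcal S}e^{-i\theta\cdot z}\langle z|,\qquad U_k(\theta)=\sum_xe^{i\theta\cdot x}\Pi_x^k.$$
Since $\int|\theta\rangle\langle\theta|\,d\theta=I$, the map
$$\mathcal T_k(\sigma)=\int U_k(\theta)\,\langle\theta|\sigma|\theta\rangle\,U_k(\theta)^\dagger\,d\theta$$
is a quantum channel from $EA_k$ to $A_k$. Because the interference is additive, $\bigotimes_jU_j(\theta)$ multiplies $\psi_z$ by $e^{i\theta\cdot z}$. It therefore maps $\langle\theta|\Phi$ to $\psi$ for every $\theta$. Tracing out the other users gives $\mathcal T_k(\sigma_k)=\rho_k$.

Next, apply $\mathcal T_k$ to a pure product state $f\otimes\phi$. Write $\phi=\sum_x\sqrt{P(x)}\,e_x$, where the sum is over $P(x)>0$ and $e_x$ is a unit vector in the range of $\Pi_x^k$. Integration over $\theta$ gives the output
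$$\sum_{x,x'}\Gamma_{P,f}(x,x')\,e_xe_{x'}^\dagger.$$
Its coherence is $H(P)-H(\Gamma_{P,f})\le F(f)$. By convexity of coherence, $\operatorname{coh}(\mathcal T_k(\tau))\le c(P_Z)$ for every separable $\tau$ whose marginal on $E$ has diagonal $P_Z$.

Finally, take the states $\tau_k$, $k\in\mathcal K$, from Lemma 10. Channels contract the trace distance, so (2) yields
$$\operatorname{coh}(\rho_k)\le c(P_Z)+\omega\big(\tfrac12\|\sigma_k-\tau_k\|_1\big).$$
Averaging over $\mathcal K$ and using the concavity of $\omega$ proves ii). ∎

## IV. Collisions

We now extend the example of [1] to $K$ users. Each alphabet consists of $q_0\ge1$ *quiet* symbols and $q_1\ge1$ *loud* symbols. The observer tolerates at most $L\ge1$ loud symbols at a time. Formally, $Z$ indicates that this limit is exceeded, and $G_Z$ is the point mass at zero. The fraction of violations must therefore vanish. The links are noiseless and $R_c=0$.

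Let $\xi_L$ be the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt L$. Its characteristic polynomial is the Hermite polynomial $He_{L+1}$. Put $\lambda_L=\xi_L^2/4$.

**Theorem 11.** *For fixed $q_0$, $q_1$ and $L$, the sum capacity $C_K$ of this network satisfies*
$$\lambda_L\log K-O(1)\le C_K-K\log q_0\le\lambda_L\log K+O(\log\log K)$$
*as $K\to\infty$.*

The quiet symbols alone carry $K\log q_0$. For $K\ge L$, Lemma 7 shows that classical users without discussion can add only $L\log(1+q_1/q_0)$. Counting the allowed tuples shows that no form of cooperation adds more than $L\log K+O(1)$. Entanglement asymptotically supplies exactly the fraction $\lambda_L/L$ of this maximum. The fraction is $1/4$ for $L=1$, is $3/8$ for $L=2$, and tends to one with $L$.

**Example 12.** The constellation in [1] has $q_0=4$, $q_1=12$ and $L=1$. Entanglement raises its sum capacity from $2K+2$ to $2K+(\frac14+o(1))\log K$. For on-off users ($q_0=q_1=L=1$), it raises the sum capacity from one bit to $(\frac14+o(1))\log K$.

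The gain per user is now of order $(\log K)/K$, far below the error in Lemma 10, so the converse needs a different argument. Consider a state $\rho$ and a two-outcome measurement. Write $\Delta\rho=\rho^{(0)}\oplus\rho^{(1)}$ and $p=\operatorname{tr}\rho^{(1)}$. Let $a_i$ and $b_j$ be the positive eigenvalues of the two blocks, with eigenvectors $|i\rangle$ and $|j\rangle$. Put $e_{ij}=\langle i|\rho|j\rangle$ and
$$\varphi(t)=\sum_{i,j}\frac{|e_{ij}|^2}{a_i+tb_j},\qquad t\ge0.$$
This function is nonincreasing. Both Schur complements of $\rho$ are positive semidefinite, and taking their traces gives
$$\varphi(t)\le\min\{p,1/t\}.\tag{8}$$

**Lemma 13.** *With entropy measured in nats, every $\eta\in(0,1)$ satisfies*
$$\operatorname{coh}(\rho)\le\frac1{1-\eta}\int_0^\infty\frac{\varphi(t)}{1+t}\,dt+p\Big(1+2\ln\frac1\eta\Big).$$

*Proof.* Work on the support of $\sigma=\Delta\rho$, which contains that of $\rho$. Let $\zeta=\rho-\sigma$ and $\mu=\eta^{-2}-1$, and define
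$$\rho'=\rho+\mu\rho^{(1)},\qquad\sigma'=\sigma+\mu\rho^{(1)}.$$
Operator monotonicity of the logarithm gives $H(\rho')\le H(\rho)+H(\mu\rho^{(1)})$. Direct calculation gives
$$H(\sigma')=H(\sigma)+H(\mu\rho^{(1)})-p\big[(\mu+1)\ln(\mu+1)-\mu\ln\mu\big].$$
The bracket is at most $1+\ln(\mu+1)$, so
$$\operatorname{coh}(\rho)\le H(\sigma')-H(\rho')+p\big(1+2\ln(1/\eta)\big).\tag{9}$$

Let $g(u)=-H(\sigma'+u\zeta)$ for $u\in[0,1]$. Conjugating $\rho$ by $I\oplus\eta^{-1}I$ shows that $\sigma'+\zeta/\eta\succeq0$. Hence
$$\sigma'+u\zeta\succeq(1-\eta)\sigma'\succeq(1-\eta)\sigma.$$
We have $g'(0)=0$, because $\zeta$ has zero diagonal blocks. Also $g''(u)=\mathcal Q(\sigma'+u\zeta)$, where
$$\mathcal Q(S)=\int_0^\infty\operatorname{tr}\big[\zeta(S+v)^{-1}\zeta(S+v)^{-1}\big]\,dv.$$
The function $\mathcal Q$ is decreasing in the operator order and homogeneous of degree $-1$. Thus $g''(u)\le\mathcal Q(\sigma)/(1-\eta)$. Substituting $v=tb_j$ in each term gives
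$$\mathcal Q(\sigma)=2\sum_{i,j}\int_0^\infty\frac{|e_{ij}|^2\,dv}{(a_i+v)(b_j+v)}=2\int_0^\infty\frac{\varphi(t)}{1+t}\,dt.$$
By Taylor's formula, $H(\sigma')-H(\rho')=g(1)-g(0)\le\frac12\max g''$. Inserting this in (9) proves the lemma. ∎

**Lemma 14.** *Suppose that a configuration has outcomes in $\{0,1\}$, of which surely at most $L$ equal one. Let $\varphi_k$ be the function associated with $\rho_k$. Then $\sum_k\varphi_k(1)\le\lambda_L$.*

*Proof.* From the data of $\rho_k$, define the Hermitian operator
$$O_k=\sum_{i,j}\frac{e_{ij}|i\rangle\langle j|+\overline{e_{ij}}\,|j\rangle\langle i|}{a_i+b_j}.$$
Then $\operatorname{tr}\rho_kO_k=2\varphi_k(1)$. Since $O_k^2$ is block diagonal, $\operatorname{tr}\rho_kO_k^2=\operatorname{tr}(\Delta\rho_k)O_k^2=\varphi_k(1)$. Consequently,
$$\sum_k\varphi_k(1)=\Big\langle\psi,\sum_k(O_k-O_k^2)\,\psi\Big\rangle.\tag{10}$$

Enlarge $A_k$ so that its two blocks have equal dimension, and take a singular value decomposition of the off-diagonal block of $O_k$. This splits $A_k$ into orthogonal planes, each spanned by one vector with outcome zero and one with outcome one. On each plane, $O_k$ exchanges these two vectors and multiplies them by a number $\gamma_k\ge0$.

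The whole space splits into tensor products of such planes. These subspaces are invariant under all $O_k$ and all measurement projections, so it suffices to bound (10) on one of them. There, $\sum_kO_k^2=\|\gamma\|^2I$.

A unit vector $v$ in this subspace that meets the constraint has coordinates $v(D)$, indexed by sets $D$ of at most $L$ users. Let $v_\ell$ be its part with $|D|=\ell$. Each set of size $\ell$ can be written as $D\cup\{k\}$, $k\notin D$, in $\ell$ ways. The Cauchy–Schwarz inequality therefore gives
$$\Big|\sum_{|D|=\ell-1}\overline{v(D)}\sum_{k\notin D}\gamma_k\,v(D\cup\{k\})\Big|\le\sqrt\ell\,\|\gamma\|\,\|v_{\ell-1}\|\,\|v_\ell\|.$$
It follows that
$$\Big\langle v,\sum_kO_kv\Big\rangle\le2\|\gamma\|\sum_{\ell=1}^L\sqrt\ell\,\|v_{\ell-1}\|\,\|v_\ell\|\le\xi_L\|\gamma\|.$$
Since $\xi_L\|\gamma\|-\|\gamma\|^2\le\xi_L^2/4$, the lemma follows. ∎

*Proof of Theorem 11.* For the upper bound, Lemma 6 lets us assume that the constraint holds surely. Let $N_k$ indicate that $X_k$ is loud, and let $p_k=\Pr(N_k=1)$. Then $\sum_kp_k\le L$ and
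$$H(X_k|B_k)\le H(N_k|B_k)+\log q_0+p_k\log q_1.\tag{11}$$
By (1), $H(N_k|B_k)$ is the coherence of $\rho_k$ for the two-outcome measurement of $N_k$.

By (8) and Lemma 14, the sum $\sum_k\varphi_k(t)$ is at most $L$ on $[0,1]$, at most $\lambda_L$ on $[1,K]$, and at most $K/t$ for $t\ge K$. Lemma 13 now gives, in nats,
$$\sum_kH(N_k|B_k)\le\frac{L+\lambda_L\ln K+1}{1-\eta}+L\Big(1+2\ln\frac1\eta\Big).$$
Taking $\eta=1/\ln K$ and summing (11) proves the upper bound.

For the lower bound, let $A_k=\mathbb C^{q_0+q_1}$, measured in the standard basis. Let $|0\rangle$ and $|1\rangle$ be the uniform superpositions of the quiet and of the loud symbols. Let $(f_0,\dots,f_L)$ be the positive unit eigenvector for $\xi_L$, and set
$$\psi=\sum_{u\in\{0,1\}^K:\ |u|\le L}f_{|u|}\binom{K}{|u|}^{-1/2}|u\rangle,$$
where $|u|$ is the Hamming weight. This configuration meets the constraint surely.

Put $\nu=\sum_\ell\ell f_\ell^2$. In the basis $|0\rangle,|1\rangle$, each $\rho_k$ has diagonal $(1-\nu/K,\ \nu/K)$ and off-diagonal entry
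$$e=\frac1K\sum_{\ell=1}^Lf_{\ell-1}f_\ell\sqrt{\ell(K-\ell+1)}.$$
Since $\sum_\ell\sqrt\ell\,f_{\ell-1}f_\ell=\xi_L/2$, we have $e^2=\lambda_L/K+O(K^{-2})$. The Cauchy–Schwarz inequality gives $\lambda_L\le\nu(1-f_L^2)<\nu$. The smaller eigenvalue of this $2\times2$ matrix is thus $\delta=(\nu-\lambda_L)/K+O(K^{-2})$, and
$$\operatorname{coh}(\rho_k)=h(\nu/K)-h(\delta)+\Big(1-\frac\nu K\Big)\log q_0+\frac\nu K\log q_1.$$
For fixed $a>0$, we have $Kh(a/K+O(K^{-2}))=a\log K+O(1)$. Hence $\sum_k\operatorname{coh}(\rho_k)=K\log q_0+\lambda_L\log K+O(1)$, and Lemma 6 completes the proof. ∎

## V. Conclusion

We have determined the communication-interference capacity region for entangled transmitters with deterministic links. Without a coordination link, each user can communicate at the entropy of its output given the quantum systems of the others. For many users with noiseless links, this leads to sharp laws. Under an additive constraint, all users can simultaneously approach an explicit rate that does not depend on their number, and only boundedly many can exceed it by a fixed margin. Under a collision constraint, entanglement provides asymptotically the fraction $\lambda_L/L$ of the largest gain that any cooperation could give.

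Two questions remain. For noisy links, our inner and outer bounds need not meet. In Theorem 11, we do not know whether the $O(\log\log K)$ term can be replaced by a constant.

## References

[1] R. Blasco-Serrano, R. Thobaben, and M. Skoglund, "Communication and interference coordination," arXiv:1402.4353, 2014.

[2] M. Gastpar, "On capacity under receive and spatial spectrum-sharing constraints," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] P. Cuff, H. Permuter, and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 2017.

[5] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

[6] U. Pereg, C. Deppe, and H. Boche, "The multiple-access channel with entangled transmitters," arXiv:2303.10456, 2023.

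[7] J. Hawellek, A. Mohan, H. Aghaee, and C. Deppe, "The interference channel with entangled transmitters," arXiv:2411.10067, 2024.

[8] Y. Yao and S. A. Jafar, "Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance," arXiv:2606.05412, 2026.

[9] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[10] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] R. Jain, A. Pereszlényi, and P. Yao, "A parallel repetition theorem for entangled two-player one-round games under product distributions," in *Proc. IEEE Conf. Computational Complexity*, 2014.

[12] L. Salvail, C. Schaffner, and M. Sotáková, "On the power of two-party quantum cryptography," in *Proc. ASIACRYPT*, 2009.

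[13] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," *Commun. Math. Phys.*, vol. 353, 2017.

[14] F. G. S. L. Brandão, M. Piani, and P. Horodecki, "Generic emergence of classical features in quantum Darwinism," *Nature Commun.*, vol. 6, 2015.

[15] S. D. Bartlett, T. Rudolph, and R. W. Spekkens, "Reference frames, superselection rules, and quantum information," *Rev. Mod. Phys.*, vol. 79, 2007.

[16] J. Friedman and J.-P. Tillich, "Generalized Alon–Boppana theorems and error-correcting codes," *SIAM J. Discrete Math.*, vol. 19, 2005.

[17] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge Univ. Press, 2017.

[18] T. Baumgratz, M. Cramer, and M. B. Plenio, "Quantifying coherence," *Phys. Rev. Lett.*, vol. 113, 2014.

[19] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.

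[20] R. Renner, "Security of quantum key distribution," Ph.D. thesis, ETH Zurich, 2005.

[21] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.
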